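# A Staircase of Regret Exponents for Linear Markov Decision Processes with Cancelling Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear Markov decision processes (MDPs) with sub-optimality gaps at least $\Delta$ and adversarially corrupted rewards. Polylogarithmic regret is known when the absolute corruptions at each step sum to at most $C$. We ask what happens when only their *signed* running sum is bounded by $C$, so that the adversary can move reward between episodes but can create very little of it. Let $H$ be the horizon, $K$ the number of episodes, and $m=\lfloor 2HC/\Delta\rfloor$. We prove that the minimax regret is $\Theta(\log K)$ for $m=0$ and
$$\Theta\big(K^{(2^m-1)/(2^{m+1}-1)}\big)\qquad\text{for }m\ge1 .$$
As the budget grows, the rate therefore jumps through $\log K,\ K^{1/3},\ K^{3/7},\ K^{7/15},\dots$ The upper and lower bounds match in $K$ with no logarithmic slack, for every $C$. The leading constant of our algorithm is exponential in the feature dimension, and we show that this is unavoidable at the optimal exponent.

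## 1 Introduction

Linear MDPs (Jin et al. 2020) are a standard model of reinforcement learning (RL) in large state spaces. Their worst-case regret grows as $\sqrt K$, but it becomes logarithmic when every sub-optimal action loses at least $\Delta$ (He, Zhou, and Gu 2021). Zhao et al. (2025) show that this speed-up survives corrupted rewards. Their adversary adds $c_{k,h}$ to the reward at step $h$ of episode $k$, after seeing the action, subject to $\sum_k|c_{k,h}|\le C$ for each $h$. In dimension $d$ they obtain regret $\widetilde O(d^2H^4\log^2K/\Delta+CdH^2)$, up to lower-order terms.

Many errors in reward data cancel over time. A purchase may be credited to a later session, a payment may arrive in installments, or rewards may be read off a rounded cumulative counter. The running total then stays accurate, although $\sum_k|c_{k,h}|$ can grow linearly, which makes the bound above vacuous. This suggests the following question.

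*What is a gap worth if the absolute value in the corruption budget is moved outside the sum?*

For multi-armed bandits little changes, because playing one arm $n$ times in a row biases its average by at most $2C/n$. In an MDP, however, the learner cannot make a rare state recur. The adversary can withhold the reward earned there and release it slowly, under the noise of later episodes.

We determine the resulting rate for every budget.

| $2HC/\Delta$ | $[0,1)$ | $[1,2)$ | $[2,3)$ | $[3,4)$ | $\cdots$ |
|---|---|---|---|---|---|
| minimax regret | $\log K$ | $K^{1/3}$ | $K^{3/7}$ | $K^{7/15}$ | $\cdots$ |

Thus a budget of only $\Delta/(2H)$ destroys logarithmic regret, and yet a gap gives a polynomial improvement over $\sqrt K$ for every finite budget.

The integer $m$ is the number of visits to a rare state whose rewards the adversary can hold at once. A burst of $m+1$ visits forces it to release some of them. Our estimator places a chain of fair bets on such bursts. Our lower bound uses an adversary that repays its debts from a stack, faster when the stack is higher. The best betting rates and the best repayment rates solve the same recursion, which is why the exponents match.

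### 1.1 Additional Related Works

**RL with Function Approximation.** Without corruption, Zhang, Zheng, and Xue (2026) obtain expected regret $\widetilde O(d^2H^3/\Delta+d^6H^5)$. Zhang et al. (2024) obtain constant regret with high probability under misspecification of size $\widetilde O(\Delta/(\sqrt dH^2))$. Our corruptions may exceed the gap in every episode.

**Reward Corruptions in RL.** The guarantees of Lykouris et al. (2021), He et al. (2022) and Ye et al. (2023) depend on the number or total magnitude of the corruptions, and so give no credit for cancellation. Liu et al. (2024) compare several such measures.

**Anonymous Feedback.** The closest models let rewards spill into later rounds without a label. For stochastic bandits, long blocks give logarithmic regret (Pike-Burke et al. 2018; Wang, Wang, and Huang 2021). For tabular average-reward MDPs, Mondal and Aggarwal (2023) obtain square-root regret when each piece of reward is labelled with its state of origin, and they leave the unlabelled case open. Our model is episodic and allows unlabelled, adversarial spillover. Hiding a signal with a finite buffer also appears in smart-meter privacy (Li, Khisti, and Mahajan 2018). Exponents involving $2-2^{-m}$ arise for a different reason in batched bandits (Perchet et al. 2016).

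## 2 Preliminaries

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, mean rewards $r_h\in[-1,1]$ and transitions $\mathbb P_h$, for $h\in[H]$. In episode $k$ the learner chooses a policy $\pi_k$, and $s_{k,1}$ is drawn afresh from $\mathbb P_0$. At step $h$ the learner takes $a_{k,h}$ and observes
$$\tilde r_{k,h}=r_h(s_{k,h},a_{k,h})+\varepsilon_{k,h}+c_{k,h}.$$
The noise $\varepsilon_{k,h}$ is centered and 1-sub-Gaussian given everything before it. The next state is then drawn afresh from $\mathbb P_h(\cdot|s_{k,h},a_{k,h})$.

With the usual value functions, let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. We assume that every nonzero gap is at least $\Delta\in(0,1]$. The regret $\mathrm{Reg}_K=\sum_k(V_1^*-V_1^{\pi_k})(s_{k,1})$ has the same expectation as $\sum_{k,h}\mathrm{gap}_h(s_{k,h},a_{k,h})$.

**Linear Markov Decision Process**

**Definition 2.1.** An MDP is *linear* if $r_h=\langle\phi,\theta_h\rangle$ and $\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ for a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. We require $\|\phi\|_2\le1$, $\|\theta_h\|_2\le1$, and $\|\int V\,d\mu_h\|_2\le\sqrt d\,\|V\|_\infty$ for all bounded $V$.

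The Bellman equation then gives
$$Q_h^*(s,a)=\langle\phi(s,a),w_h^*\rangle,\qquad\|w_h^*\|_2\le H\sqrt d.\tag{1}$$

**Corruptions over Reward Functions.** As in Zhao et al. (2025), the adversary chooses $c_{k,h}$ knowing the whole past, including the current action and noise. Only the budget differs.

**Definition 2.2.** The adversary has *net budget* $C$ if, almost surely,
$$\max_{h\in[H]}\ \max_{n\le K}\ \Big|\sum_{k\le n}c_{k,h}\Big|\le C .$$

Let $\mathfrak R_K$ be the minimax expected regret over these MDPs and adversaries. The learner knows $\phi,H,K,\Delta$ and $C$. It does not know the rewards, the transitions or $\mathbb P_0$.

**Additional Notations.** For an integer $q\ge0$, let
$$\kappa_q=2-2^{-q},\qquad\gamma_q=1-\frac1{\kappa_q}=\frac{2^q-1}{2^{q+1}-1}.$$
Throughout,
$$m=\Big\lfloor\frac{2HC}{\Delta}\Big\rfloor,\quad J=m+1,\quad\kappa=\kappa_m,\quad\gamma=\gamma_m,\quad\eta=\frac15\Big(\Delta-\frac{2HC}{J}\Big).$$
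Note that $0<\eta\le\Delta/(5J)$ and $HC\le J/2$.

## 3 Algorithm

Algorithm 1 eliminates actions in epochs. Section 3.1 gives its reward estimator, and Section 3.2 reduces the MDP to finitely many estimation problems.

### 3.1 Reward Learning on a Rare Event

Suppose we observe returns $Y_1,\dots,Y_n$ together with indicators $I_1,\dots,I_n$ of an event, and we want the mean return on that event. Suppose also that we have estimates $\hat p\in(0,1]$ of its probability and $\hat R$ of the overall mean return. Set
$$\lambda_j=\hat p^{\,1-2^{j-J}}\quad(j\in[J]),\qquad\text{so that}\quad\lambda_J=1,\quad\lambda_j^2=\hat p\,\lambda_{j+1}.$$
Let $z_{0,t}=1$ for all $t$ and $z_{j,0}=1$ for all $j$. For $j\in[J]$, update
$$z_{j,t}=(1-\lambda_j)z_{j,t-1}+\lambda_j\,z_{j-1,t-1}\,I_t/\hat p .$$
The *ladder estimate* is
$$\hat\nu=\frac1{Jn}\sum_{t=1}^n\omega_t\,(Y_t-\hat R),\qquad\omega_t=\sum_{j=1}^J\frac{z_{j,t}}{\lambda_j}.\tag{2}$$

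One can view $z_{j,t}/\lambda_j$ as wealth on rung $j$ of a ladder. In each episode, one fresh unit and a fraction $\lambda_j$ of the wealth on each rung $j<J$ are bet on $I_t=1$. Winnings move up one rung, and wealth on the top rung is discarded.

Since the bets are nearly fair, the total wealth $\omega_t$ is nearly a martingale, apart from what enters and leaves. An adversary that cannot foresee $I_t$ can therefore bias (2) only through these two flows. The inflow is the same for every event, so its bias cancels in comparisons. The outflow is charged once, while the signal is collected $J$ times.

The construction borrows from per-decision importance sampling (Precup, Sutton, and Singh 2000) and from the principle that memoryless arrivals see time averages (Wolff 1982).

### 3.2 Action Elimination

**Cells and Rules.** Let $M=\lceil(1+4H\sqrt d/\eta)^d\rceil$. Partition the unit ball of $\mathbb R^d$ into at most $M$ measurable *cells* of diameter at most $\eta/(H\sqrt d)$. By (1), $Q_h^*$ varies by at most $\eta$ over the pairs whose features lie in one cell. Let $\mathcal W$ be an $\eta$-net of the ball of radius $H\sqrt d$, with $|\mathcal W|\le M$.

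The algorithm keeps *active sets* $\mathcal A_h(s)$. Initially, $\mathcal A_h(s)$ contains the first action from each cell that $\phi(s,\cdot)$ meets. A *rule* selects an active action, and there are two kinds:

- Rule $w\in\mathcal W$ selects the active action maximizing $\langle\phi(s,a),w\rangle$.
- Rule $x$, for a cell $x$, selects the active action in $x$ if there is one, and the first active action otherwise.

All ties are broken in a fixed order. Let $\mathcal U$ be the set of rules and $U=|\mathcal U|\le2M$. In each episode the learner draws $u_1,\dots,u_H$ independently and uniformly from $\mathcal U$, and follows $u_h$ at step $h$. Every active action is thus taken with probability at least $1/U$.

**Targets.** A *target* is a triple $(h,x,u)$, where $x$ is a cell and $u\in\mathcal U^{H-h}$. Its indicator and return in an episode are
$$I=\mathbb 1\{\phi(s_h,a_h)\in x,\ (u_{h+1},\dots,u_H)=u\},\qquad Y=\sum_{h'\ge h}\tilde r_{h'} .$$
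If $p_h(x)$ is the probability that $\phi(s_h,a_h)\in x$, then $\Pr(I=1)=p_h(x)U^{h-H}$.

**Parameters.** Let $\Lambda=\lceil152H^2J2^JM^2U^{2H}/\eta\rceil$ and
$$n_\ell=2^\ell\Lambda^2,\qquad\tau_\ell=2^{-\ell/\kappa},\qquad G_\ell=\big\lceil2M^2\log(5HMK^2/4^\ell)\big\rceil .$$

> **Algorithm 1: Ladder Elimination**
>
> For epochs $\ell=0,1,\dots$, until $K$ episodes have been played:
>
> 1. Play $G_\ell n_\ell$ pilot episodes. Record the empirical frequencies $\hat p_h(x)$ and the average observed return $\hat R_h$ from step $h$ onward. Let $F_h=\{x:\hat p_h(x)\ge\tau_\ell\}$.
> 2. Play $G_\ell$ groups of $n_\ell$ consecutive episodes. In each group, compute (2) for every target with $x\in F_h$, using $\hat p=\hat p_h(x)U^{h-H}$ and $\hat R=\hat R_h$. The group's *score* for $(h,x)$ is $\max_u\hat\nu(h,x,u)$.
> 3. At each $(h,s)$, call an active action a *candidate* if its cell is in $F_h$. If there are candidates, each group votes for the one with the highest score. Keep the plurality winner and deactivate the other candidates.

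The active sets are represented implicitly by the stored scores. Epoch $\ell$ starts only if $2^\ell\le K$. The vote is the usual median-of-means device, and the decreasing confidence levels follow Audibert and Bubeck (2009).

## 4 Analysis

We state the results first, and then prove the upper and lower bounds in turn.

### 4.1 Main Results

**Theorem 4.1.** *Against any adversary with net budget $C$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_K\le4^m(dH/\eta)^{O(dH)}\cdot\begin{cases}\log(eK),&m=0,\\ K^{\gamma_m},&m\ge1.\end{cases}$$

**Theorem 4.2.** *Let $d\ge5$. If $m\ge1$ and $K\ge H/\Delta^2$, then*
$$\mathfrak R_K\ge\frac{H}{128\Delta}\Big(\frac{\Delta^2K}{H}\Big)^{\gamma_m}.$$
*If $m=0$, then $\mathfrak R_K=\Omega(\log K)$. Both bounds hold with four states, two actions and known deterministic transitions.*

**Corollary 4.1.** *Fix $d\ge5$, $H$, $\Delta$ and $C$. As $K\to\infty$, we have $\mathfrak R_K=\Theta(\log K)$ if $2HC<\Delta$, and $\mathfrak R_K=\Theta(K^{\gamma_m})$ otherwise.*

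**Remark 4.1.** The upper bound uses linearity only through (1), so it also covers MDPs in which only $Q^*$ is linear. The constant in the lower bound does not depend on $m$, so that bound becomes $\Omega(\sqrt{HK})$ once $m\ge\log_2\log K$.

Algorithm 1 is not computationally efficient, and its constant is large. Some exponential dependence on $d$ is, however, necessary for any algorithm with the optimal exponent.

**Proposition 4.1.** *Fix $H$, $\Delta\le1/3$ and $C>0$. If $\mathfrak R_K\le\Gamma_dK^{\gamma_m}\log K$ for all $K\ge2$ in dimension $d$, then $\Gamma_d\ge e^{\Omega(d)}$ as $d\to\infty$.*

The staircase also depends on the adversary's ignorance of the future.

**Proposition 4.2.** *Let $d\ge5$ and $m\ge2$. If the adversary knows all initial states in advance, the minimax regret is $\Omega(\sqrt{HK})$ for large $K$.*

### 4.2 Proof of the Upper Bound

We first analyze the ladder estimate. Let $(\mathcal F_t)_{t=0}^n$ be a filtration, and write $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$. Suppose that
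$$Y_t=R_t+\xi_t+b_t-b_{t-1},$$
where all processes are adapted and the following conditions hold:

- The pairs $(I_t,R_t)\in\{0,1\}\times[-H,H]$ have a common law, and $(I_t,R_t)$ is independent of $\mathcal F_{t-1}$.
- Given $(\mathcal F_{t-1},I_t,R_t)$, the noise $\xi_t$ has mean zero and variance at most $H$.
- $|b_t|\le HC$ for $0\le t\le n$.

Write $p=\Pr(I_t=1)$, $\bar R=\mathbb ER_t$ and $\nu=\mathbb E[R_t|I_t=1]$. Treat $\hat p$ and $\hat R$ as constants, and define
$$\rho=\frac p{\hat p},\qquad W=2^{J+1}\hat p^{-\kappa/2},\qquad\zeta=\frac W{\sqrt n}+|\rho-1|,\qquad o=-\bar R-\frac1{Jn}\sum_{t=1}^nb_{t-1}.$$
The offset $o$ does not depend on the event.

**Lemma 4.1.** *If $|\rho-1|\le1/(2J)$, then*
$$\mathbb E\Big(|\hat\nu-\nu-o|-\frac{HC}J\Big)_+\le16HJ\zeta+W|\hat R-\bar R| .$$

*Proof. Step 1: moments.* We have
$$\mathbb E_{t-1}z_{j,t}=(1-\lambda_j)z_{j,t-1}+\lambda_j\rho\,z_{j-1,t-1}.\tag{3}$$
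Induction gives $\mathbb Ez_{j,t}\le\max(1,\rho)^j\le2$. Convexity and $\mathrm{Var}(I_t/\hat p)\le\rho/\hat p$ give
$$\mathbb E_{t-1}z_{j,t}^2\le(1-\lambda_j)z_{j,t-1}^2+\lambda_j\big(\rho^2+\rho\lambda_j/\hat p\big)z_{j-1,t-1}^2 .$$
Since $\rho\le3/2$ and $\lambda_j\ge\hat p$, we have $\rho^2+\rho\lambda_j/\hat p\le4\lambda_j/\hat p$. Induction on $j$ and $t$ now yields, for $j\ge1$,
$$\mathbb Ez_{j,t}^2\le4^j\prod_{i\le j}\frac{\lambda_i}{\hat p}=4^j\lambda_j^2\,\hat p^{-\kappa}.$$
The equality holds because the exponent of $\hat p$ on each side is $2^{1-J}-2^{j+1-J}$. Hence $\omega_t$ and each $z_{j,t}/\lambda_j$ have $L^2$ norm at most $W$.

*Step 2: summation by parts.* Let $v_t$ and $\beta_t$ be adapted, with $\mathbb Ev_t^2\le W^2$ and $|\beta_t|\le B$. Then
$$\mathbb E\Big|\frac1n\sum_tv_t(\beta_t-\beta_{t-1})+\frac1n\sum_t\beta_{t-1}(\mathbb E_{t-1}v_t-v_{t-1})\Big|\le\frac{3BW}{\sqrt n}.\tag{4}$$
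Indeed, $n$ times the quantity inside the absolute value equals
$$v_n\beta_n-v_0\beta_0-\sum_t\beta_{t-1}(v_t-\mathbb E_{t-1}v_t),$$
and the last sum is a martingale with $L^2$ norm at most $BW\sqrt n$.

Let $\bar z_j=\frac1n\sum_{t=1}^nz_{j,t-1}$. Apply (4) with $\beta_t=1$ and $v_t=z_{j,t}/\lambda_j$. By (3), this gives $\mathbb E|\rho\bar z_{j-1}-\bar z_j|\le3W/\sqrt n$. Therefore $\mathbb E|\bar z_j-\bar z_{j-1}|\le3\zeta$, and since $\bar z_0=1$,
$$\mathbb E|\bar z_j-1|\le3J\zeta\qquad(0\le j\le J).\tag{5}$$

*Step 3: the corruption.* By (3), the drift of $\omega_t$ telescopes:
$$\mathbb E_{t-1}\omega_t-\omega_{t-1}=1-z_{J,t-1}+(\rho-1)\sum_{j=0}^{J-1}z_{j,t-1}.$$
Applying (4) with $v_t=\omega_t$ and $\beta_t=b_t$, we obtain
$$\frac1{Jn}\sum_t\omega_t(b_t-b_{t-1})=-\frac1{Jn}\sum_tb_{t-1}+\frac1{Jn}\sum_tb_{t-1}z_{J,t-1}+e,$$
where $\mathbb E|e|\le3HC\zeta$. The middle term on the right has absolute value at most $HC\bar z_J/J$. By (5), the left side thus differs from $-\frac1{Jn}\sum_tb_{t-1}$ by at most $HC/J$ plus a nonnegative error of mean at most $6HC\zeta\le3J\zeta$.

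*Step 4: the signal.* Let $X_t=R_t+\xi_t-\bar R$. Since $\mathbb E_{t-1}X_t=0$ and $\mathbb E_{t-1}[I_tX_t]=p(\nu-\bar R)$,
$$\mathbb E_{t-1}[\omega_tX_t]=\rho(\nu-\bar R)\sum_{j=0}^{J-1}z_{j,t-1}.$$
Also $\mathbb E[\omega_t^2X_t^2]\le5H^2W^2$, by conditioning on $(\mathcal F_{t-1},I_t,R_t)$. Bounding the martingale part in $L^2$ and using (5),
$$\mathbb E\Big|\frac1{Jn}\sum_t\omega_tX_t-(\nu-\bar R)\Big|\le3H\zeta+2H(2\zeta+3J\zeta)\le13HJ\zeta .$$

The only remaining part of $\hat\nu$ is $(\bar R-\hat R)\frac1{Jn}\sum_t\omega_t$, whose mean absolute value is at most $W|\hat R-\bar R|$. Adding the three errors proves the lemma. ∎

Call the active sets *sound* if each contains an optimal action. They are sound initially, because $\eta<\Delta$. A completed epoch $\ell$ *succeeds* if it leaves them sound and $p_h(x)\le2\tau_\ell$ for all $h$ and all $x\notin F_h$. Otherwise it *fails*.

**Lemma 4.2.** *Given any history after which the active sets are sound, epoch $\ell$ fails with probability at most $4^\ell/K^2$.*

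*Proof.* We drop the index $\ell$. Within an epoch, the rules and state-action trajectories are i.i.d. across episodes and do not depend on the observed rewards. For a fixed $h$, let $R_t$ and $\xi_t$ be the sums of the mean rewards and of the noises over steps $h,\dots,H$. Let $b_t$ be the total corruption so far at these steps. Then $|b_t|\le HC$, and $\xi_t$ is $\sqrt H$-sub-Gaussian given the past, the rules and the trajectory. So every target fits the setting of Lemma 4.1.

*The pilot.* Note that $n\tau\ge n\tau^\kappa=\Lambda^2$. By Bernstein's inequality, except with probability $2HMe^{-G}$, all $h$ and $x$ satisfy
$$|\hat p_h(x)-p_h(x)|\le\sqrt{2p_h(x)/n}+1/n\le(p_h(x)+\tau)/\Lambda .$$
This implies $p_h(x)\le2\max\{\hat p_h(x),\tau\}$. Hence $p_h(x)\le2\tau$ outside $F_h$, and $|\rho-1|\le3/\Lambda\le1/(2J)$ for targets with $x\in F_h$.

The variable $R_t+\xi_t$ is conditionally sub-Gaussian with variance proxy $2H^2$, and the corruptions telescope. So, except with probability $2He^{-G}$, all $h$ satisfy
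$$|\hat R_h-\bar R_h|\le2H/\sqrt n+2HC/n\le3HJ/\sqrt n ,$$
where $\bar R_h$ is the true mean return from step $h$. Condition on a pilot for which these bounds hold.

*One group.* Since $\hat p\ge\tau U^{-H}$ and $\kappa\le2$, we have $W/\sqrt n\le2^{J+1}U^H/\Lambda$ and $\zeta\le2^{J+2}U^H/\Lambda$. The bound in Lemma 4.1 is therefore at most $19HJ\zeta\le76HJ2^JU^H/\Lambda$.

Within a group, all targets at step $h$ share one offset $o_h$. Call the group *good* if all its estimates satisfy
$$|\hat\nu(h,x,u)-\nu(h,x,u)-o_h|\le HC/J+\eta .$$
There are at most $HMU^H$ targets. By Markov's inequality and the choice of $\Lambda$, a group is bad with probability at most $1/(2M)$, given everything before it. By the Azuma–Hoeffding inequality, fewer than $G/M$ groups are bad, except with probability $e^{-G/(2M^2)}$.

*The vote.* For each step $h'$, consider a rule $w\in\mathcal W$ within $\eta$ of $w_{h'}^*$. By soundness, it selects actions with gap at most $2\eta<\Delta$, and these are optimal. Some $u$ therefore gives an optimal continuation after step $h$, so
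$$\max_u\nu(h,x,u)=\mathbb E\big[Q_h^*(s_h,a_h)\,\big|\,\phi(s_h,a_h)\in x\big].$$
It follows that, in a good group, the score of a candidate $a$ at $(h,s)$ is within $HC/J+2\eta$ of $Q_h^*(s,a)+o_h$. Since $2HC/J+4\eta<\Delta$, a good group votes for an optimal action whenever some candidate is optimal.

The winner receives at least $G/M$ votes, so at least one comes from a good group. Hence the winner is optimal if any candidate is. If no candidate is optimal, the active optimal actions are not touched. Soundness is preserved in both cases.

The exceptional probabilities sum to at most $5HMe^{-G/(2M^2)}\le4^\ell/K^2$. ∎

**Lemma 4.3.** *Let $D=8H^3MU^{H+1}$. If all epochs before $\ell$ succeed, every episode from epoch $\ell$ onward has conditional expected regret at most $D\tau_\ell$, even if later epochs fail.*

*Proof.* The gaps in an episode sum to at most $2H^2$, which settles $\ell=0$. For $\ell\ge1$, call $(h,s)$ *open* if it has at least two active actions at the start of epoch $\ell$. Every other pair has a single active action, which is optimal and is never removed.

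An open pair has an active action whose cell was outside $F_h$ in epoch $\ell-1$. In that epoch, for each such cell $x$, the probability that $s_h$ has an active action in $x$ is at most
$$Up_h(x)\le2U\tau_{\ell-1}\le4U\tau_\ell .$$
The sampling policy of that epoch therefore visits an open pair with probability at most $4HMU\tau_\ell$. Later policies use only actions that were active then, so their trajectory laws have density at most $U^H$ with respect to its law. Multiplying by $U^H$ and by $2H^2$ proves the claim. ∎

**Proof of Theorem 4.1.** The first failure occurs in epoch $\ell$ with probability at most $4^\ell/K^2$. Since $2^\ell\tau_\ell=2^{\gamma\ell}$, Lemma 4.3 bounds the expected regret after the first failure by
$$\sum_{\ell:\,2^\ell\le K}\frac{4^\ell}{K^2}\,KD\tau_\ell=D\sum_{\ell:\,2^\ell\le K}\frac{2^\ell}K\,2^{\gamma\ell}\le2DK^\gamma .$$

Now consider the epochs up to and including the first failure, or all epochs if none fails. If an active set at step $h$ changes, then two cells $x,x'\in F_h$ were active together at some state. After the vote, they are never again active together at any state at step $h$. Hence the active sets change in at most $HM^2$ epochs.

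The epochs under consideration thus form at most $HM^2+1$ runs, each with a single sampling policy. By Lemma 4.3, the conditional expected regrets in a run that ends with epoch $\ell$ sum to at most
$$D\tau_\ell\sum_{i\le\ell}2G_in_i=O\big(D\Lambda^2M^2\log(5HM)\big)\cdot2^{\gamma\ell}\log(eK/2^\ell).$$
The factor $2^{\gamma\ell}\log(eK/2^\ell)$ is at most $\log(eK)$ if $m=0$. If $m\ge1$, then $\gamma\ge1/3$ and it is at most $3K^\gamma$. Substituting $D$, $\Lambda$ and $M$, and using $J\le1/\eta$, gives the stated constant. ∎

### 4.3 Proofs of the Lower Bounds

Consider an MDP, not necessarily linear, with independent standard Gaussian noise. Suppose that it starts in a state $s_?$ with probability $p\le1/4$, and call those episodes *rare*. Suppose that all mean rewards vanish in the other episodes. Its *null version* has the same transitions and noise, zero mean rewards, and no corruption.

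**Lemma 4.4.** *Let $q\ge1$ be an integer. Suppose that the vector $v\in\mathbb R^H$ of mean rewards along any rare episode satisfies $\|v\|_\infty\le C/q$ and $\|v\|_2\le\sigma$, and that*
$$128\,\sigma^2Kp^{\kappa_q}\le1 .$$
*Then there is an adversary with net budget $C$ under which, for every learner, the law of the history is within total variation $1/4$ of its law in the null version.*

*Proof.* Set $L_{q+1}=1$ and $L_j=\lfloor\sqrt{L_{j+1}/(4p)}\rfloor\ge1$ for $j=q,\dots,1$. Then
$$4pL_j^2\le L_{j+1}\qquad\text{and}\qquad16pL_j\ge\sqrt{16pL_{j+1}} .$$
Iterating the second inequality gives $16pL_1\ge p^{2^{-q}}$.

The adversary keeps a stack of debts. In a rare episode it withholds $v$ and pushes it onto the stack. A debt pushed at height $j$ is to be repaid in $L_j$ installments of $v/L_j$. In every episode, after any push, the adversary pays one installment $y_k$ of the top debt, and removes that debt if it is fully paid. If the stack is empty, then $y_k=0$. The learner observes $y_k$ plus noise.

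This needs no foresight, since coordinate $h$ of $y_k$ is known at step $h$. A debt at height $q+1$ is paid at once, so at most $q$ debts remain after each episode. The running corruption is minus their unpaid balance, which is at most $C$ in absolute value in each coordinate.

Let $N_j$ count the debts pushed at height $j$, and let $T_j$ count the episodes that end at height $j$. Rare episodes arrive independently of the past, so $\mathbb EN_1\le pK$ and $\mathbb EN_{j+1}\le p\,\mathbb ET_j$. An episode ending at height $j\ge1$ either pays an installment at height $j$ or clears a debt at height $j+1$. Hence $T_j\le L_jN_j+N_{j+1}$. It follows that $\mathbb EN_{j+1}\le2pL_j\,\mathbb EN_j$, and so
$$\frac{\mathbb EN_{j+1}}{L_{j+1}}\le\frac12\cdot\frac{\mathbb EN_j}{L_j}.$$

The installments are functions of the observed states and actions. By the chain rule, the Kullback–Leibler (KL) divergence to the null version is
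$$\frac12\,\mathbb E\sum_k\|y_k\|_2^2\le\frac{\sigma^2}2\sum_{j=1}^{q+1}\frac{\mathbb EN_j}{L_j}\le\frac{\sigma^2pK}{L_1}\le16\sigma^2Kp^{\kappa_q}\le\frac18 .$$
Pinsker's inequality completes the proof. ∎

**Proof of Theorem 4.2.** Take states $s_0,s_?,s_{+1},s_{-1}$ and actions $\pm1$. The initial state is $s_?$ with probability $p$ and $s_0$ otherwise. At step 1, action $a$ moves $s_?$ to $s_a$. At later steps $s_?$ moves to $s_0$. The other three states are absorbing.

Assign distinct standard basis vectors as features to $(s_?,+1)$, $(s_?,-1)$ and the three absorbing states. In instance $i\in\{\pm1\}$, the mean reward is $ia\Delta/(2H)$ for action $a$ in $s_?$ at step 1, and also in state $s_a$ at every later step. All other mean rewards are zero. Both instances satisfy Definition 2.1. The only nonzero gap is that of action $-i$ in $s_?$ at step 1, and it equals $\Delta$.

For $m\ge1$, we have $\Delta/(2H)\le C/m$. So Lemma 4.4 applies with
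$$q=m,\qquad\sigma^2=\frac{\Delta^2}{4H},\qquad p=\frac1{32}\Big(\frac H{\Delta^2K}\Big)^{1/\kappa}.$$
The two instances share a null version, so their histories are within total variation $1/2$ of each other. The expected regret in instance $i$ is $p\Delta\sum_k\mathbb E_i[\pi_{k,1}(-i|s_?)]$. The two regrets therefore sum to at least $p\Delta K/2$. One of them is at least $p\Delta K/4$, which is the stated bound.

For $m=0$ we use the classical two-armed argument. Take $p=1$ and no corruption. Give action $+1$ in $s_?$ at step 1 the mean reward $\pm\Delta$, and set all other means to zero. If $\mathcal R_\pm$ are the two expected regrets, the KL divergence from instance $-$ to instance $+$ is $2\Delta\mathcal R_-$. The Bretagnolle–Huber inequality gives
$$\mathcal R_++\mathcal R_-\ge\tfrac14\Delta K\,e^{-2\Delta\mathcal R_-},$$
so $\max\{\mathcal R_+,\mathcal R_-\}=\Omega(\log K)$. ∎

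**Proof of Proposition 4.1.** We combine Lemma 4.4 with the nearly orthogonal features used by Du et al. (2020). Let
$$\alpha=\min\Big\{\frac12,\frac C{2\Delta(m+1)}\Big\},\qquad A=\big\lfloor e^{(d-1)\alpha^2/4}\big\rfloor,$$
and take $d$ large enough that $A\ge64$. By Hoeffding's inequality for random sign vectors and a union bound, there are unit vectors $x_1,\dots,x_A\in\mathbb R^{d-1}$ with $|\langle x_a,x_b\rangle|\le\alpha$ for $a\ne b$.

Use states $s_0,s_?$ and actions $[A]$, with
$$\phi(s_?,a)=\frac{(x_a,1)}{\sqrt2},\qquad\phi(s_0,a)=\frac{(0,1)}{\sqrt2},\qquad\mu_h=\sqrt2\,e_d\,\delta_{s_0}.$$
In instance $i$, let $\theta_1=2\sqrt2\,\Delta\,(x_i,0)$ and $\theta_h=0$ for $h>1$. In $s_?$ at step 1, action $i$ earns $2\Delta$. Every other action earns at most $\min\{\Delta,C/(m+1)\}$ in absolute value, and so has gap at least $\Delta$.

Set $K=\lceil(32A)^{1/\gamma_{m+1}}\rceil$ and $p=A/(4K)$. Then $128Kp^{\kappa_{m+1}}\le1$. Apply Lemma 4.4, with $q=m+1$ and $\sigma=1$, to the auxiliary MDP in which the reward of action $i$ is replaced by zero. Use the same corruptions in instance $i$. The two environments agree until action $i$ is first taken in $s_?$.

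The expected number of rare episodes is $A/4$. Hence, in the null version, some action $i$ is taken in $s_?$ with probability at most $1/4$. In instance $i$, this action is then never taken there with probability at least $1/2$. By Chebyshev's inequality, there are at least $A/8$ rare episodes with probability at least $3/4$. Thus $\mathfrak R_K\ge\Delta A/32$, and
$$\Gamma_d=\Omega\big(\Delta\,A^{1-\gamma_m/\gamma_{m+1}}/\log A\big)=e^{\Omega(d)}.\qquad∎$$

**Proof of Proposition 4.2.** Use the two instances from the case $m\ge1$ of Theorem 4.2, now with $p=1/(\sigma\sqrt{32K})$. Let $t_1<t_2<\cdots$ be the rare episodes, which the adversary extends beyond $K$ by simulation. It repays the $j$-th debt evenly over episodes $t_j,\dots,t_{j+2}-1$. At most two debts overlap, so the net budget is respected.

Given the times $t_j$, the KL divergence of either instance to the null version is at most
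$$Z=\sigma^2\sum_{j:\,t_j\le K}\frac1{t_{j+2}-t_j}.$$
A sum $T$ of two independent geometric variables with parameter $p$ satisfies $\mathbb E[1/T]\le\mathbb E[1/(T-1)]=p$. Hence $\mathbb EZ\le\sigma^2p^2K=1/32$.

For large $K$, with probability at least $1/2$ we have both $Z\le1/8$ and at least $pK/2$ rare episodes. On this event the two conditional laws are within total variation $1/2$, so the two conditional regrets sum to at least $\Delta pK/4=\Omega(\sqrt{HK})$. ∎

## 5 Conclusion

When only the signed running sum of the reward corruptions is bounded, the gap-dependent regret of linear MDPs is governed by the integer $\lfloor2HC/\Delta\rfloor$. We determined the minimax rate in $K$ for each value of this integer.

Our bounds are not tight in the other parameters. In particular, Proposition 4.1 raises the question of which exponents are attainable with constants polynomial in $d$ and $H$. It is also open whether one algorithm can attain the whole staircase without knowing $C/\Delta$.
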